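\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\title[Synchronization with long incommensurate delays]{Approximate Synchronization of Limit Cycles in Networks with Long Incommensurate Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A long delay in a diffusive coupling destabilizes the synchronous oscillation of a network of limit cycles. We show that unequal delays permit stable synchronization to any prescribed accuracy, in a window of coupling strengths that does not close as the delays grow. We treat strongly connected networks of identical oscillators, with a coupling function without quadratic terms, under non-degeneracy conditions that hold for Stuart--Landau systems. Let the delays be a large multiple of a rationally independent vector. Near the product of the cycles, a stable phase-locked solution with small synchronization error at most $\varepsilon$ exists if $0<|\kappa|\le r\varepsilon/(\chi^2d)$, and does not exist if $|\kappa|\ge R\varepsilon/d$. Here $\kappa$ is the coupling strength, $d$ is the largest in-degree, $\chi$ is the chromatic number, and $r,R$ do not depend on the network. For weakly coupled Stuart--Landau systems, stable solutions approximate all phase patterns simultaneously. In contrast, for equal or generic reciprocal long delays, the error of stable phase-locked solutions has a positive lower bound, however weak the coupling.
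\end{abstract}

\maketitle

\section{Introduction}

Lasers that exchange light over long distances interact with delays far larger than their internal time scales, and long delays also occur in neural systems \cite{Soriano,YG}. A basic question is whether such distant units can oscillate in step. When all links share one delay, the spectral theory of equations with large delay provides stability criteria \cite{Flunkert,Sieber}.

Maia, Macau, Pereira and Yanchuk \cite{MMPY} applied this theory to diffusively coupled networks and found a dichotomy. A stable equilibrium of the isolated node survives long delays in a window of coupling strengths proportional to $1/\rho_L$, where $\rho_L$ is the Laplacian spectral radius. For a stable periodic orbit, under a non-degeneracy condition, the window closes as the delay grows. This suggests that distant oscillators cannot be kept in step by a diffusive coupling of fixed strength.

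That conclusion concerns the exactly synchronous orbit and exactly equal delays. Here we ask how close to synchrony a \emph{stable} oscillation can be. The answer depends on the arithmetic of the delays.

\medskip
{\bf Model and discussion of results:}
We give each link its own delay:
\begin{equation}\label{model}
\dot x_j(t)=f(x_j(t))+\kappa\sum_{l=1}^nA_{jl}\,h\big(x_l(t-\tau_{jl})-x_j(t-\tau_{jl})\big),\qquad j=1,\dots,n.
\end{equation}
We write $\tau_{jl}=\tau\ell_{jl}$, fix the \emph{lengths} $\ell_{jl}>0$, and take $\tau$ large. Equal lengths give the model of \cite{MMPY}. The isolated node has a stable limit cycle, the network is strongly connected, and $h$ has no quadratic terms. Under the non-degeneracy conditions of Sec.~\ref{sec:ass}, we prove the following about phase-locked periodic solutions near the product of the cycles.

\begin{itemize}
\item[(\textit{i})] For rationally independent lengths, stable synchronization with a small error $\varepsilon$ is possible for all long delays in a window $0<|\kappa|<\kappa_c(\varepsilon)$, where
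\[
\frac{r\varepsilon}{\chi^2d}\le\kappa_c(\varepsilon)\le\frac{R\varepsilon}{d}.
\]
Here $d$ is the largest in-degree, $\chi$ is the chromatic number, and $r,R$ depend only on $f$ and $h$ (Theorem~\ref{thm:window}). Both signs of $\kappa$ are allowed. Almost every vector of lengths qualifies, so an arbitrarily small relative mismatch of the delays suffices.

\item[(\textit{ii})] For the same lengths, weak coupling, and a class of oscillators that includes Stuart--Landau systems, one network carries stable solutions close to \emph{every} phase pattern (Theorem~\ref{thm:pattern} and Corollary~\ref{cor:all}).

\item[(\textit{iii})] If the lengths are equal, or are generic subject to $\ell_{jl}=\ell_{lj}$, then at long delays the error of stable solutions has a positive lower bound that is uniform in $0<|\kappa|\le1$ (Theorem~\ref{thm:gap}).
\end{itemize}

On undirected networks of bounded chromatic number, (\textit{i}) says that $\kappa_c(\varepsilon)\asymp\varepsilon/\rho_L$. Thus limit cycles obey the same structural law as equilibria do in \cite{MMPY}. On Barab\'asi--Albert trees the window has exact order $\varepsilon/\sqrt n$.

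The mechanism is the following. The difference of two nearly synchronous oscillations is a small periodic signal that carries their \emph{mean} phase. If it arrives with the right lag, it locks the receiver to this mean phase, and averaging is stable for any delay. Each link needs its own lag. When the delays are long and incommensurate, a very small change of the common frequency adjusts all lags at once.

Several ingredients come from earlier work. Yanchuk and Perlikowski \cite{YP} showed how periodic solutions reappear, and come to coexist, as a delay grows. Sieber, Wolfrum, Lichtner and Yanchuk \cite{Sieber} decided their stability for one long delay by treating $e^{-\lambda\tau}$ as an independent variable. For equilibria with several delays, stability for all delays is characterized in \cite{HIT} and related to large delays in \cite{YWPT}. Our Proposition~\ref{prop:nec} adapts this point of view to periodic orbits. Diagonal dominance is a familiar route to delay-independent stability in phase models \cite{ES}. The derivations of such models in \cite{Izh,AC} concern delays of order $1/|\kappa|$, whereas we fix $\kappa$, let $\tau\to\infty$, and work with the full equations.

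It is also known that patterns can be encoded in rings by designing the delays \cite{PYT,PYZ}, and it has been observed that disorder in the oscillators \cite{ZOKM} or in the delays \cite{Nair} can favour synchronization. To our knowledge, results (\textit{i})--(\textit{iii}) are new. They require no design of the delays, and the constants in (\textit{i}) involve neither the size nor the spectral gap of the network.

Sections~\ref{sec:ass} and \ref{sec:main} contain the assumptions and statements. Section~\ref{sec:prel} develops a sufficient and a necessary condition for stability, from which Sec.~\ref{sec:proofs} derives the theorems. Stuart--Landau systems are treated in Sec.~\ref{sec:SL} and random networks in Sec.~\ref{sec:net}.

\section{Assumptions on the network model}\label{sec:ass}

The network has $n\ge2$ nodes, is strongly connected, and has $A_{jl}\in\{0,1\}$ and $A_{jj}=0$. A pair $e=(j,l)$ with $A_{jl}=1$ is a \emph{link into} $j$, and $E$ is the set of links. We put $d_j=\sum_lA_{jl}$, $d=\max_jd_j$ and $L=\operatorname{diag}(d_j)-A$. The chromatic number of the underlying undirected graph is $\chi$.

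\begin{definition}
The lengths are \emph{independent} if the numbers $\ell_e$, $e\in E$, are linearly independent over $\mathbb Q$. They are \emph{reciprocal} if $A$ is symmetric, $\ell_{jl}=\ell_{lj}$, and the distinct values among the $\ell_e$ are linearly independent over $\mathbb Q$.
\end{definition}

\begin{assumption}\label{ass1}
The maps $f,h:\mathbb R^q\to\mathbb R^q$ are $C^3$, with $h(0)=0$ and $D^2h(0)=0$. The equation $\dot x=f(x)$ has a periodic solution $s$ of minimal period $2\pi$. Its trivial Floquet multiplier is simple, and the others lie in the open unit disc.
\end{assumption}

The conditions at $0$ hold for every odd $h$. We put $H=Dh(0)$, which need not be invertible.

Let $\T=\mathbb R/2\pi\mathbb Z$, and let $\cC^k$ denote the spaces of vector-valued $C^k$ functions on $\T$. We write $\|\cdot\|$ for the supremum norm, taking the maximum over the nodes where relevant. We also use
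\[
u^a(\theta)=u(\theta+a),\qquad \langle u,v\rangle=\frac1{2\pi}\int_0^{2\pi}u(\theta)^Tv(\theta)\,d\theta .
\]

The operator $\cA^0=-\partial_\theta+Df(s)$ has the simple eigenvalue $0$, with eigenfunction $s'$ and adjoint eigenfunction $Z$, normalized by $\langle Z,s'\rangle=1$. Let $S^0F$ be the solution $w$ of $-\cA^0w=F-s'\langle Z,F\rangle$ with $\langle Z,w\rangle=0$. For small $\sigma$, the operator $v\mapsto\cA^0v+\sigma Hv^a$ has the eigenvalue $g(a)\sigma+g_2(a)\sigma^2+O(\sigma^3)$, where
\[
g(a)=\langle Z,H(s')^a\rangle,\qquad g_2(a)=\big\langle Z,H\big(S^0H(s')^a\big)^a\big\rangle .
\]
The number $g(-\tau)$ is the coefficient $\alpha_P$ of \cite{MMPY}.

\begin{assumption}\label{ass2}
At every zero $a$ of $g$ we have $g'(a)\ne0$ and $g_2(a)\ne0$.
\end{assumption}

Since $g$ has mean zero, it then has zeros of both slopes. The condition on $g_2$ is used only to prove instability. Both assumptions are in force throughout.

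\begin{definition}
A \emph{locked solution} is a solution $x_j(t)=X_j(\Omega t)$ of \eqref{model} with $X_j\in\cC^1$ such that, for some $\phi\in\T^n$,
\begin{equation}\label{close}
\|X_j-s^{\phi_j}\|+|\Omega-1|\le\nu_0,\qquad j=1,\dots,n.
\end{equation}
Its \emph{error} is $\max_{j,l}\|X_j-X_l\|$. It is \emph{stable} if its trivial Floquet multiplier is algebraically simple and all the others lie in the open unit disc. It is \emph{unstable} if some multiplier has modulus greater than one.
\end{definition}

Here $\nu_0>0$ is a small constant depending only on $f$ and $h$, fixed in the proofs. Stability in this sense implies local exponential orbital stability with asymptotic phase \cite[Ch.~10]{HVL}.

\section{Main Results}\label{sec:main}

\begin{theorem}[Synchronization window for independent lengths]\label{thm:window}
There are $r,R,\varepsilon_1>0$, depending only on $f$ and $h$, such that the following holds for every network with independent lengths and every $0<\varepsilon\le\varepsilon_1$.
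\begin{itemize}
\item[(I)] If $0<|\kappa|\le r\varepsilon/(\chi^2d)$, there is $\tau_0$ such that for every $\tau>\tau_0$ system \eqref{model} has a stable locked solution with error at most $\varepsilon$.
\item[(II)] If $|\kappa|\ge R\varepsilon/d$, there is $\tau_0$ such that for $\tau>\tau_0$ every locked solution with error at most $\varepsilon$ is unstable.
\end{itemize}
\end{theorem}

Let $\kappa_c(\varepsilon)$ be the largest number such that the conclusion of (I) holds whenever $0<|\kappa|<\kappa_c(\varepsilon)$. The theorem gives the bounds announced in the introduction. By (II), the exactly synchronous orbit is still unstable at long delays for each $\kappa\neq0$. For weak coupling and bounded $\chi$, the smallest error of a stable locked solution has exact order $|\kappa|d$.

Part (I) is a special case of a result on prescribed patterns. For $\phi\in\T^n$ and $e=(j,l)$, let $\delta_e\in[-\pi,\pi]$ represent $\phi_l-\phi_j$.

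\begin{theorem}[Stable solutions with prescribed phases]\label{thm:pattern}
There are $r_2,C>0$ and $\delta_0\in(0,\pi]$, depending only on $f$ and $h$, with the following property. Let $\phi\in\T^n$ satisfy $0<\delta_-\le|\delta_e|\le\delta_+\le\delta_0$ on all links, and let
\begin{equation}\label{small}
0<|\kappa|\,d\,\delta_+\le r_2\,\delta_-^2 .
\end{equation}
Then \eqref{model} has a stable locked solution with $\|X_j-s^{\phi_j}\|\le C|\kappa|d\delta_+$ for all $j$, in each of the following cases:
\begin{itemize}
\item[(a)] the lengths are independent and $\tau$ is sufficiently large;
\item[(b)] the delays are arbitrary positive numbers with $\tau_e\equiv\eta_e^*\pmod{2\pi}$, for a certain $\eta^*\in\T^E$ depending on $f,h,A,\kappa,\phi$.
\end{itemize}
If $h$ is linear and $g$ has exactly two zeros on $\T$, one can take $\delta_0=\pi$.
\end{theorem}

Case (b) applies to delays of any size, after changing each by less than one period. In case (a) the network makes this adjustment itself, and it does so for many patterns at once.

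\begin{corollary}[Coexistence of all patterns]\label{cor:all}
Let $h$ be linear, let $g$ have exactly two zeros, and let the lengths be independent. There is $r_3=r_3(f,h)>0$ such that, if $0<\varepsilon\le1$ and $0<|\kappa|\le r_3\varepsilon^2/(\chi^2d)$, the following holds for all sufficiently large $\tau$. For every $\phi\in\T^n$ there is a stable locked solution with $\|X_j-s^{\phi_j}\|\le\varepsilon$ for all $j$.
\end{corollary}

Some hypothesis on the lengths is necessary. The next theorem covers, in particular, the model of \cite{MMPY} under our assumptions.

\begin{theorem}[Equal or reciprocal lengths]\label{thm:gap}
There is $\varepsilon_0=\varepsilon_0(f,h,n)>0$ with the following property. Let the lengths be all equal, or reciprocal, and let $0<|\kappa|\le1$. Then, for all sufficiently large $\tau$, every locked solution with error at most $\varepsilon_0$ is unstable.
\end{theorem}

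\begin{corollary}[Window for undirected and random networks]\label{cor:net}
Let the lengths be independent and $0<\varepsilon\le\varepsilon_1$.
\begin{itemize}
\item[(a)] If $A$ is symmetric, then $r\varepsilon/(\chi^2\rho_L)\le\kappa_c(\varepsilon)\le2R\varepsilon/\rho_L$.
\item[(b)] For the Barab\'asi--Albert tree, almost surely $\kappa_c(\varepsilon)\asymp\varepsilon/\sqrt n$ as $n\to\infty$.
\item[(c)] For the Erd\H os--R\'enyi graph with edge probability $p_0\ln n/n$, $p_0>1$, there are $c,C>0$ such that $c\varepsilon/\ln^3n\le\kappa_c(\varepsilon)\le C\varepsilon/\ln n$ with probability tending to one.
\end{itemize}
\end{corollary}

\begin{remark}
Stability is local, and the instability statements concern locked solutions only. The threshold $\tau_0$ depends on $\kappa$, $\varepsilon$, the network and the lengths, and we do not estimate it. In Corollary~\ref{cor:net} the limit $\tau\to\infty$ is therefore taken before $n\to\infty$.
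\end{remark}

\section{Preliminaries: variational equation and stability criteria}\label{sec:prel}

Replacing $h$ by $-h$ preserves the assumptions, so we take $\kappa>0$. Unless stated otherwise, constants $c,C$ and those implied by $O(\cdot)$ depend only on $f$ and $h$, and remain valid when $\nu_0$ is decreased.

\subsection{Dynamics near a locked solution}

A \emph{profile} is a triple $(X,\Omega,\eta)$, with $X$ real and $\eta\in\T^E$, that satisfies \eqref{close} and
\begin{equation}\label{profile}
-\Omega X_j'+f(X_j)+\kappa\sum_lA_{jl}\,h\big((X_l-X_j)^{-\eta_{jl}}\big)=0 .
\end{equation}
It yields a locked solution whenever $\Omega\tau_e\equiv\eta_e\pmod{2\pi}$ for all $e$, and every locked solution arises in this way. Its error is defined as before.

Call a vector indexed by $E$ \emph{admissible} if it has equal components on links of equal length.

\begin{lemma}\label{lem:kron}
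Let the distinct lengths be rationally independent. For every $\omega\in\mathbb R$ and every admissible $\vartheta\in\T^E$ there are numbers $\omega_\tau$ with $\omega_\tau\to\omega$ and $\omega_\tau\tau\ell\to\vartheta$ in $\T^E$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
By Kronecker's theorem, the segment $\{t\ell:0\le t\le\sqrt\tau\}$ is $o(1)$-dense in the torus of admissible vectors. So is its translate by $\omega\tau\ell$. Take $\omega_\tau=\omega+t/\tau$ with a suitable $t\in[0,\sqrt\tau]$.
\end{proof}

Given a profile, put $\cA_j=-\Omega\partial_\theta+Df(X_j)$ and $\cA=\operatorname{diag}(\cA_j)$. For $e=(j,l)$, let $\cB_ev$ have the single nonzero component
\[
(\cB_ev)_j=H_e\,(v_l-v_j)^{-\eta_e},\qquad H_e=Dh\big((X_l-X_j)^{-\eta_e}\big).
\]
For $Y\in\mathbb C^E$ define
\[
\cB(Y)=\sum_eY_e\cB_e,\qquad \cL(Y)=\cA+\kappa\cB(Y):\cC^1\to\cC^0 .
\]
The operator $\lambda-\cL(Y)$ is a compact perturbation of $\Omega\partial_\theta+1$, so it is Fredholm of index zero.

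Substituting $e^{\lambda t}v(\Omega t)$ into the variational equation of a locked solution shows that
\begin{equation}\label{floquet}
e^{2\pi\lambda/\Omega}\text{ is a multiplier}\iff\lambda\text{ is an eigenvalue of }\cL\big((e^{-\lambda\tau_e})_{e\in E}\big).
\end{equation}
Differentiating \eqref{profile} gives $\cL(\one)X'=0$, where $\one=(1,\dots,1)$.

\subsection{Spectral reduction}

Fix $\gamma\in(0,1/4)$ such that the nontrivial Floquet exponents of $s$ have real part below $-2\gamma$. Put $\Sigma=\{\lambda:\Re\lambda\ge-\gamma,\ |\Im\lambda|\le3/4\}$.

\begin{lemma}\label{lem:node}
Suppose that $\nu=\|X_j-s^\varphi\|+|\Omega-1|$ is small for some $\varphi\in\T$. Then the spectrum of $\cA_j$ in $\Sigma$ consists of one simple real eigenvalue $-D_j=O(\nu)$, and
\[
(\lambda-\cA_j)^{-1}=\frac{p_j\langle z_j,\cdot\rangle}{\lambda+D_j}+S_j(\lambda),\qquad\langle z_j,p_j\rangle=\langle z_j,X_j'\rangle=1 .
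\]
The functions $p_j,z_j$ are real, with $p_j=(s')^\varphi+O(\nu)$ and $z_j=Z^\varphi+O(\nu)$ in $\cC^1$. The operator $S_j(\lambda)$ is holomorphic near $\Sigma$, and its norm on $\cC^0$ is at most $C$ for $\lambda\in\Sigma$. For $|\lambda|\le\gamma$ it differs from the $\varphi$-translate of $S^0$ by $O(\nu+|\lambda|)$ as an operator $\cC^0\to\cC^1$.
\end{lemma}

\begin{proof}
For $\nu=0$ the spectrum consists of the Floquet exponents of $s$, and only $0$ lies in $\Sigma$. The perturbation has norm $O(\nu)$ from $\cC^1$ to $\cC^0$, and the same is true for the formal adjoint. On bounded parts of $\Sigma$ the claims therefore follow from the perturbation theory of a simple eigenvalue \cite{Kato}. For large $\Re\lambda$ use $\|(\lambda-\cA_j)^{-1}\|\le(\Re\lambda-\|Df(X_j)\|)^{-1}$. The normalization is possible because, before rescaling, $\langle z_j,X_j'\rangle=-\langle z_j',X_j\rangle=1+O(\nu)$.
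\end{proof}

We take $\nu_0<1/2$ so small that the lemma applies to all profiles and $|D_j|\le\gamma/8$. Pairing $\cL(\one)X'=0$ with $z_j$ and integrating by parts gives
\begin{equation}\label{Dj}
D_j=-\kappa\sum_lA_{jl}\big\langle z_j',h\big((X_l-X_j)^{-\eta_{jl}}\big)\big\rangle .
\end{equation}

Write $D=\operatorname{diag}(D_j)$, $S=\operatorname{diag}(S_j)$, $p\xi=(\xi_jp_j)_j$ for $\xi\in\mathbb C^n$, and $z^Tv=(\langle z_j,v_j\rangle)_j$. Define $n\times n$ matrices
\[
N(\lambda,Y)=\sum_{k\ge1}N_k,\qquad N_k=\kappa^kz^T\cB(Y)\big(S(\lambda)\cB(Y)\big)^{k-1}p .
\]
Let $J_{jl}$ be the matrix units. The first term does not depend on $\lambda$:
\[
N_1=\kappa\sum_{e=(j,l)}Y_e(\alpha_eJ_{jl}+\beta_eJ_{jj}),\qquad
\alpha_e=\langle z_j,H_ep_l^{-\eta_e}\rangle,\quad\beta_e=-\langle z_j,H_ep_j^{-\eta_e}\rangle .
\]

For matrices of power series in $Y$, write $B\prec B'$ if the modulus of each coefficient of each entry of $B$ is at most the corresponding coefficient of $B'$. This relation respects sums and products. Since $S$ is block diagonal and bounded, there is $C_0$ such that
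\begin{equation}\label{dom}
N_k\prec(C_0\kappa W)^k\quad(\lambda\in\Sigma),\qquad W=\sum_{e=(j,l)}Y_e(J_{jl}+J_{jj}).
\end{equation}

\begin{lemma}\label{lem:red}
There is $r_0\in(0,1)$ such that the following holds if $\kappa d\max_e|Y_e|\le2r_0$. The eigenvalues of $\cL(Y)$ in $\Sigma$, with algebraic multiplicity, are the zeros of
\[
F(\lambda,Y)=\det\big(\lambda+D-N(\lambda,Y)\big).
\]
We have $\|N\|\le\gamma/8$, and there are exactly $n$ zeros, all with $|\lambda|\le\gamma/4$. If $\kappa d\le r_0$, then $D\one=N(0,\one)\one$.
\end{lemma}

\begin{proof}
For small $r_0$ we have $\|\kappa S\cB(Y)\|\le1/2$ and $\|N\|\le\gamma/8$. Write $v=p\xi+v^\perp$ with $z^Tv^\perp=0$. The equation $\cL(Y)v=\lambda v$ becomes
\[
v^\perp=\kappa S\cB(Y)v,\qquad(\lambda+D)\xi=\kappa z^T\cB(Y)v .
\]
The first equation gives $v=(1-\kappa S\cB(Y))^{-1}p\xi$, and the second becomes $(\lambda+D-N)\xi=0$. This matrix is the Schur complement of a holomorphic invertible block, so multiplicities are preserved \cite[Ch.~XI]{GGK}. Every zero satisfies $|\lambda|\le\|D\|+\|N\|$, and deforming $Y$ to $0$ shows that there are $n$ of them. For the last claim take $v=X'$, for which $\xi=\one$.
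\end{proof}

\subsection{A sufficient condition for stability}

If all $\alpha_e,\beta_e$ are positive, then $N_1$ describes delayed averaging. The higher terms connect distant nodes and have no fixed sign. Treating them as a perturbation in norm would bring in the spectral gap of the network. Instead we multiply the characteristic matrix by a factor that restores positivity.

\begin{proposition}\label{prop:suff}
There is $r_1=r_1(f,h)>0$ with the following property. Suppose that a profile satisfies
\[
\kappa d\le r_0,\qquad0<m_-\le\alpha_e,\beta_e\le m_+\ \ (e\in E),\qquad\kappa d\,m_+\le r_1m_-^2 .
\]
Then:
\begin{itemize}
\item[(a)] If all $|Y_e|\le1$, then $\cL(Y)$ has no eigenvalue $\lambda\in\Sigma\setminus\{0\}$ with $\Re\lambda\ge0$.
\item[(b)] The eigenvalue $0$ of $\cL(\one)$ is algebraically simple. If the functional $\psi$ annihilates the range of $\cL(\one)$ and $\psi(X')=1$, then $c_e:=\kappa\psi(\cB_eX')>0$ for all $e$.
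\item[(c)] For all positive delays with $\Omega\tau_e\equiv\eta_e$, the locked solution is stable.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Delta$ be the diagonal matrix with entries $\Delta_j=\kappa\sum_lA_{jl}(\alpha_{jl}+\beta_{jl})$, and put $P(Y)=\Delta^{-1}N_1$. Then $P$ has nonnegative coefficients, and $P(\one)$ is an irreducible stochastic matrix. Moreover,
\[
\kappa W\prec m_-^{-1}\Delta P\prec(2\kappa dm_+/m_-)P\prec2r_1m_-P .
\]
In \eqref{dom}, use the first bound for the leftmost factor and the last bound for the others. Since $m_-\le C_0$, we obtain
\begin{equation}\label{dom2}
N_k\prec(2C_0^2r_1)^{k-1}\Delta P^k,\qquad k\ge2 .
\end{equation}
The identity $D\one=N(0,\one)\one$ now gives $D_j=\Delta_j(1+O(r_1))$. In particular, $0<D_j<1$.

\emph{Restoring positivity.} For $|Y_e|\le2$ we have
\[
(\lambda+D-N)(1-P/3)^{-1}=\lambda+D-K(\lambda,Y),
\]
where
\[
K=\sum_{k\ge1}3^{-k}(3\Delta-D-\lambda)P^k+\sum_{k\ge2}N_k\,(1-P/3)^{-1}.
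\]
Put $Q=2\sum_{k\ge1}3^{-k}P^k$ and expand $Q_{jl}=\sum_Iw_{jlI}Y^I$ in monomials. Then $w_{jlI}\ge0$ and $\sum_{l,I}w_{jlI}=1$. By \eqref{dom2}, the part of degree $k$ of the second sum in $K$ is dominated by
\[
3^{-k}\Delta P^k\sum_{m\ge2}3^m(2C_0^2r_1)^{m-1}.
\]
That sum is therefore $\prec Cr_1\Delta Q$. Consequently
\[
K_{jl}=\sum_Iw_{jlI}\,k_{jlI}(\lambda)\,Y^I,\qquad k_{jlI}(\lambda)=D_j-\frac\lambda2+O(r_1D_j)\quad\text{on }\Sigma,
\]
where the sum runs over the $I$ with $w_{jlI}>0$. Each $k_{jlI}$ is holomorphic and real on the real axis, and $k_{jlI}(0)>0$. Since $\one$ is an eigenvector of $P(\one)$, we still have $K(0,\one)\one=D\one$, that is,
\begin{equation}\label{rowsum}
\sum_{l,I}w_{jlI}\,k_{jlI}(0)=D_j .
\end{equation}

\emph{Proof of (a).} Put $x=\lambda/D_j$, so that $|x|\ge|\lambda|$. Apply Cauchy's estimates to the remainder in $k_{jlI}$ for $|\lambda|\le\gamma/2$, and its uniform bound elsewhere. This gives
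\begin{equation}\label{kexp}
\frac{k_{jlI}(\lambda)}{k_{jlI}(0)}=1-bx+O\big(r_1\min\{|x|,|x|^2\}\big),
\end{equation}
where $b=b_{jlI}=\tfrac12+O(r_1)$ is real. For $\Re x\ge0$ and $0\le b\le2/3$,
\[
|1+x|-|1-bx|\ge\frac{(1-b^2)|x|^2}{2(1+|x|)}\ge\frac18\min\{|x|,|x|^2\}.
\]
For small $r_1$ it follows that $|k_{jlI}(\lambda)|<k_{jlI}(0)|1+x|$ whenever $\lambda\in\Sigma\setminus\{0\}$ and $\Re\lambda\ge0$. By \eqref{rowsum}, $\sum_l|K_{jl}(\lambda,Y)|<|\lambda+D_j|$ when all $|Y_e|\le1$. So $\lambda+D-K$ is invertible, and Lemma~\ref{lem:red} gives (a).

\emph{Proof of (b).} At $(0,\one)$ the matrix $(\lambda+D)^{-1}K$ is stochastic with positive entries. By \eqref{kexp}, its $\lambda$-derivative there has negative entries. Each $Y_e$-derivative is nonnegative and nonzero. Hence the analytic continuation $\mu(\lambda,Y)$ of its simple Perron eigenvalue $1$ satisfies $\partial_\lambda\mu<0<\partial_{Y_e}\mu$ at $(0,\one)$.

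Near this point, $F$ equals $1-\mu$ times a nonvanishing factor. Thus $0$ is a simple eigenvalue of $\cL(\one)$, and its continuation has positive derivative with respect to each $Y_e$. By first-order perturbation theory, this derivative is $c_e$.

\emph{Proof of (c).} Every multiplier of modulus at least one is $e^{2\pi\lambda/\Omega}$ with $\Re\lambda\ge0$ and $|\Im\lambda|\le\Omega/2\le3/4$. By \eqref{floquet} and (a), $\lambda=0$. By (b), the multiplier $1$ is geometrically simple. If it were not algebraically simple, the variational equation would have a solution $tX'(\Omega t)+v(\Omega t)$ with $v\in\cC^1$. Substitution gives
\[
\cL(\one)v=X'+\kappa\sum_e\tau_e\cB_eX'.
\]
Applying $\psi$ yields $0=1+\sum_e\tau_ec_e$, which is impossible.
\end{proof}

\subsection{A necessary condition for stability}

We show that stability at long delays forces stability of the linear system in which all links outside a chosen set are switched off. For a nonempty set $G\subset E$, let $V$ be the set of nodes that receive a link of $G$. Put $\cB_G=\sum_{e\in G}\cB_e$ and
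\begin{gather*}
M_1=z^T\cB_Gp,\qquad M_2(\lambda)=z^T\cB_GS(\lambda)\cB_Gp,\qquad m_j=M_2(-D_j)_{jj},\\
t_G=\sum_{j\in V}D_j,\qquad\kappa_*=\min\{\kappa,r_0/d\}.
\end{gather*}

\begin{proposition}\label{prop:nec}
Let the distinct lengths be rationally independent, and fix any $\kappa,\varepsilon>0$. Suppose that, along a sequence $\tau_k\to\infty$, there are locked solutions with error at most $\varepsilon$ that are not unstable. Then there is a profile with error at most $\varepsilon$, admissible $\eta$ and all $D_j\ge0$, such that for every $G$ with admissible indicator $\one_G$,
\begin{gather}
\kappa_*|\tr M_1|\le2t_G,\qquad\kappa_*^2\Big|\sum_jm_j\Big|\le2t_G,\label{tr1}\\
\kappa_*^2\Big|\tr M_1^2-2\sum_jD_jm_j\Big|\le72\,t_G^2 .\label{tr2}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{profile}, the profiles of the given solutions are bounded in $\cC^1$. A subsequence converges uniformly to a profile with error at most $\varepsilon$ and admissible $\eta$. The associated operators $\cL_k(Y):\cC^1\to\cC^0$ converge in norm to $\cL(Y)$, uniformly for bounded $Y$. By \eqref{floquet},
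\[
\Phi_k(\lambda)=\lambda-\cL_k(e^{-\lambda\tau_k\ell})\quad\text{is invertible for }\Re\lambda>0 .
\]

We use an operator form of Hurwitz's theorem. \emph{If holomorphic families of invertible operators on a plane domain converge locally uniformly to a Fredholm family that is invertible at one point, then the limit is invertible everywhere.} Indeed, its singular points are isolated by the analytic Fredholm theorem. On a small circle around such a point the approximating inverses are uniformly bounded. By the maximum principle they are also bounded at the centre, so the limit is invertible there.

\emph{Step 1: no nonzero imaginary eigenvalues.} On $\Re\lambda>0$ we have $\Phi_k(\lambda)\to\lambda-\cA$, which is invertible for large $\lambda$. Hence all $D_j\ge0$.

Fix a real $\omega$ with $0<|\omega|\le\gamma$. By Lemma~\ref{lem:node}, $i\omega-\cL(Y)$ is invertible for small $Y$. For admissible $\vartheta$, Lemma~\ref{lem:kron} gives $\omega_k\to\omega$ such that
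\[
\Phi_k(i\omega_k+\zeta/\tau_k)\to i\omega-\cL(e^{-i\vartheta-\zeta\ell})
\]
locally uniformly on $\Re\zeta>0$. The limit is invertible for large $\Re\zeta$, hence everywhere. So $i\omega-\cL(Y)$ is invertible on each torus
\[
\mathcal T_u=\{Y\text{ admissible}:|Y_e|=e^{-u\ell_e}\},\qquad u>0 .
\]

Let $\mathcal D_u$ be the closed admissible polydisc with distinguished boundary $\mathcal T_u$. Let $u_*<\infty$ be the infimum of those $u>0$ for which invertibility holds on $\mathcal D_u$. Suppose $u_*>0$. The inverse is bounded on the compact union of the $\mathcal T_u$ with $u_*\le u\le u_*+1$. By the maximum principle it is bounded on $\bigcup_{u>u_*}\mathcal D_u$. Invertibility then extends to a neighbourhood of $\mathcal D_{u_*}$, a contradiction. Thus $i\omega-\cL(Y)$ is invertible for every admissible $Y$ with all $|Y_e|<1$.

\emph{Step 2: the small eigenvalues lie in the closed left half-plane.} Take $Y=y(\kappa_*/\kappa)\one_G$ with $|y|<1$. Lemma~\ref{lem:red} applies, and
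\[
N=y\kappa_*M_1+y^2\kappa_*^2M_2(\lambda)+O(y^3).
\]
The rows of $N$ outside $V$ vanish. Hence $F$ is the product of $\prod_{j\notin V}(\lambda+D_j)$ and the determinant of the $V\times V$ block. Let $\lambda_j(y)$, $j\in V$, be the zeros of the latter, in any order.

The polynomial $\prod_j(\lambda-\lambda_j(y))$ has holomorphic coefficients. Write it as $\lambda^m\Pi(\lambda,y)$ with $\Pi(0,\cdot)\not\equiv0$. By Step 1, $\Pi(i\omega,\cdot)$ has no zeros for real $\omega\ne0$. By Hurwitz's theorem the same holds for $\omega=0$. The number of roots of $\Pi(\cdot,y)$ with positive real part is therefore independent of $y$, and it is zero at $y=0$. So $\Re\lambda_j(y)\le0$.

\emph{Step 3: power sums.} Let $T_m(y)=\sum_{j\in V}\lambda_j(y)^m$. The argument principle and an integration by parts give
\[
T_m(y)-T_m(0)=\frac m{2\pi i}\oint_{|\lambda|=\gamma/2}\lambda^{m-1}\sum_{k\ge1}\frac1k\tr\big[\big((\lambda+D)^{-1}N\big)^k\big]\,d\lambda .
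\]
The function $\tr[((\lambda+D)^{-1}M_1)^2]$ is rational and equals $\lambda^{-2}\tr M_1^2+O(\lambda^{-3})$ at infinity. Computing residues, we find
\[
T_1(y)=-t_G+y\kappa_*\tr M_1+y^2\kappa_*^2\sum_jm_j+\cdots,
\]
and the coefficient of $y^2$ in $T_2$ is $\kappa_*^2(\tr M_1^2-2\sum_jD_jm_j)$.

Carath\'eodory's inequality states that, if $\sum_ku_ky^k$ has real part at most $B$ on $|y|<\varrho$, then $|u_k|\varrho^k\le2(B-\Re u_0)$ for $k\ge1$. Applied to $T_1$ with $B=0$, it gives \eqref{tr1}, and also $|T_1|\le3t_G$ for $|y|\le1/2$. On that disc, since all $\Re\lambda_j\le0$,
\[
\Re T_2\le\sum_j(\Re\lambda_j)^2\le(\Re T_1)^2\le9t_G^2 .
\]
As $T_2(0)\ge0$, a second application gives \eqref{tr2}.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Prescribed phases: Theorem~\ref{thm:pattern}}

Put $\Gamma(a,b)=\langle Z,h(s^a-s^b)\rangle$. We first find, for a single link, a lag at which the coupling exerts no mean torque and acts as an average.

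\begin{lemma}\label{lem:link}
There are $\delta_0\in(0,\pi]$ and $c_1\in(0,1)$ such that for $0<|\delta|\le\delta_0$ there is $b=b(\delta)$ with
\[
\Gamma(b+\delta,b)=0,\qquad c_1|\delta|\le\partial_i\Gamma(b+\delta,b)\le|\delta|/c_1\quad(i=1,2).
\]
If $h$ is linear and $g$ has exactly two zeros, one can take $\delta_0=\pi$.
\end{lemma}

\begin{proof}
Choose a zero $a_*$ of $g$ with $g'(a_*)\delta>0$, and put $b=a_*-\delta/2+u$. Since $D^2h(0)=0$,
\[
\Gamma(b+\delta,b)=\int_b^{b+\delta}g+O(|\delta|^3)=\delta\big(g(a_*+u)+O(\delta^2)\big).
\]
For small $\delta$ this vanishes at some $u=O(\delta^2)$. At that point $\partial_1\Gamma=g(b+\delta)+O(\delta^2)$ and $\partial_2\Gamma=-g(b)+O(\delta^2)$. Both equal $g'(a_*)\delta/2+O(\delta^2)$, which proves the first claim.

In the second case $\Gamma(a,b)=\int_b^ag$, and a primitive of $g$ has exactly two critical points on $\T$. For every $\delta\in(0,2\pi)$, one of its sublevel sets is an arc $[b,b+\delta]$. Then $\Gamma(b+\delta,b)=0$ and $g(b)<0<g(b+\delta)$. Since $b$ is continuous in $\delta$, compactness gives the bounds when $\delta$ stays away from $0$ modulo $2\pi$.
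\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
We construct a profile with $\Omega=1$, verify its stability, and then match the delays.

\emph{Step 1: the profile.} Write $s_j=s^{\phi_j}$ and $Z_j=Z^{\phi_j}$, and let $S_j^0$ be the $\phi_j$-translate of $S^0$. We seek
\[
X_j=s_j+w_j,\qquad\eta_{jl}=-b_{jl}-u_j,\qquad b_{jl}=b(\delta_{jl}),
\]
with real $(w,u)$ in the closed convex set
\[
\mathcal K=\{\|w_j\|\le C_1\kappa d_j\delta_+,\ |u_j|\le c_2\delta_-\text{ for all }j\}\subset\cC^0\times\mathbb R^n .
\]
Choose $c_2$ so that shifting both arguments of $\partial_i\Gamma$ by at most $c_2\delta_-$ changes its value by at most $c_1\delta_-/2$. Equation \eqref{profile} reads $w_j'-Df(s_j)w_j=F_j(w,u)$, where
\[
F_j=f(s_j+w_j)-f(s_j)-Df(s_j)w_j+\kappa\sum_lA_{jl}\,h\big((X_l-X_j)^{b_{jl}+u_j}\big).
\]

By \eqref{small}, $\kappa d\le\pi r_2$. If $r_2$ is small in terms of $C_1$, then $\|F_j\|\le C'\kappa d_j\delta_+$ on $\mathcal K$, with $C'$ independent of $C_1$. Take $C_1=C'\|S^0\|$. On $\mathcal K$ we also have
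\begin{equation}\label{torque}
\langle Z_j,F_j\rangle=\kappa\sum_lA_{jl}\,\Gamma(b_{jl}+\delta_{jl}+u_j,\,b_{jl}+u_j)+O(\kappa d_j\cdot\kappa d\delta_+).
\end{equation}
The first term has the sign of $u_j$ and modulus at least $c_1\kappa d_j\delta_-|u_j|$. The remainder is $O(r_2\kappa d_j\delta_-^2)$. For small $r_2$, therefore, \eqref{torque} has the sign of $u_j$ when $|u_j|=c_2\delta_-$.

Let $[\,\cdot\,]$ denote the nearest-point projection onto $[-c_2\delta_-,c_2\delta_-]$. The map
\[
(w_j,u_j)_j\mapsto\big(S_j^0F_j,\ [u_j-\langle Z_j,F_j\rangle]\big)_j
\]
sends $\mathcal K$ continuously into a compact subset of $\mathcal K$. By Schauder's theorem it has a fixed point. The sign property excludes $|u_j|=c_2\delta_-$ at this point, so $\langle Z_j,F_j\rangle=0$ for all $j$. Hence $w_j=S_j^0F_j$ solves the equation. We have $\|w\|\le C_1r_2\delta_-^2$, which is less than $\nu_0/2$ for small $r_2$. We have thus found a profile $(X^*,1,\eta^*)$.

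\emph{Step 2: stability.} By Lemma~\ref{lem:node}, $\alpha_e$ and $\beta_e$ differ by $O(\|w\|)=O(r_2\delta_-^2)$ from $\partial_1\Gamma$ and $\partial_2\Gamma$, evaluated at the arguments in \eqref{torque}. For small $r_2$ they lie strictly between
\[
m_-=c_1\delta_-/4\qquad\text{and}\qquad m_+=2\delta_+/c_1 .
\]
After decreasing $r_2$ once more, \eqref{small} implies the remaining hypotheses of Proposition~\ref{prop:suff}. This proves case (b).

\emph{Step 3: matching the delays.} The left side of \eqref{profile} is a $C^1$ map of $(X,\Omega,\eta)\in\cC^1\times\mathbb R\times\T^E$ into $\cC^0$. Its derivative in $(X,\Omega)$ at our profile is $(v,\omega)\mapsto\cL(\one)v-\omega(X^*)'$. By Proposition~\ref{prop:suff}(b), this is an isomorphism on $\{\psi(v)=0\}\times\mathbb R$.

The implicit function theorem gives profiles $(X(\eta),\Omega(\eta),\eta)$ for $\eta$ in a neighbourhood $\mathcal U$ of $\eta^*$. If $\mathcal U$ is small, they all satisfy the hypotheses of Proposition~\ref{prop:suff} and $\|X_j-s_j\|\le2C_1\kappa d\delta_+$. Differentiating \eqref{profile} in $\eta_e$ and applying $\psi$ gives
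\[
\partial_{\eta_e}\Omega(\eta^*)=-c_e<0 .
\]
Hence there is $t_0>0$ such that $\eta^*+t\ell\in\mathcal U$ for $|t|\le t_0$ and
\[
\Omega(\eta^*-t_0\ell)>1>\Omega(\eta^*+t_0\ell).
\]

Now let the lengths be independent. By Lemma~\ref{lem:kron} there are $\omega_\tau\to1$ with $\omega_\tau\tau\ell\to\eta^*$. Put $\omega(t)=\omega_\tau+t/\tau$. As $\tau\to\infty$,
\[
\Omega\big(\omega(t)\tau\ell\big)-\omega(t)\to\Omega(\eta^*+t\ell)-1
\]
uniformly for $|t|\le t_0$. For every large $\tau$ the left side changes sign, and so has a zero $t$. The profile with $\eta=\omega(t)\tau\ell$ satisfies $\Omega(\eta)\tau_e\equiv\eta_e$. It gives a locked solution, which is stable by Proposition~\ref{prop:suff}(c). This proves case (a).
\end{proof}

From now on, fix a proper colouring $\operatorname{col}:\{1,\dots,n\}\to\{0,\dots,\chi-1\}$.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $k=\lceil4\pi\|s'\|/\varepsilon\rceil$. Consider the finitely many patterns with
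\[
\tilde\phi_j\in\frac{2\pi}{k\chi}\big(\operatorname{col}(j)+\chi\mathbb Z\big)\pmod{2\pi}.
\]
For every $\phi$, one of them satisfies $\|s^{\phi_j}-s^{\tilde\phi_j}\|\le\varepsilon/2$ for all $j$. For each of them we can take $\delta_-=2\pi/(k\chi)$ and $\delta_+=\pi$. If $r_3$ is small, \eqref{small} holds and the bound in Theorem~\ref{thm:pattern} is at most $\varepsilon/2$. Take the largest of the finitely many thresholds for $\tau$.
\end{proof}

\subsection{The synchronization window: Theorem~\ref{thm:window}}

\begin{proof}[Proof of (I)]
Apply Theorem~\ref{thm:pattern} with $\phi_j=c\varepsilon\operatorname{col}(j)/\chi$, $\delta_-=c\varepsilon/\chi$ and $\delta_+=c\varepsilon$. Condition \eqref{small} becomes $\kappa\le cr_2\varepsilon/(\chi^2d)$. The error is at most $(\|s'\|+2C\kappa d)c\varepsilon$, which is at most $\varepsilon$ for small $c$.
\end{proof}

\begin{proof}[Proof of (II)]
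Suppose that the conclusion fails for some $\kappa>0$, and take the profile given by Proposition~\ref{prop:nec}. We show that $\kappa d\le C\varepsilon$. By Assumption~\ref{ass2},
\[
c_3=\min_a\max\{|g(a)|,|g_2(a)|\}>0 .
\]

Choose a node $j$ with $d_j=d$, and cut $\T$ into $k$ equal arcs. There are $a\in\T$ and a set $G$ of $d'\ge d/k$ links into $j$ such that $-\eta_e$ lies within $2\pi/k$ of $a$ for all $e\in G$. The lengths are distinct, so $\one_G$ is admissible. Here $V=\{j\}$ and $t_G=D_j$.

The $(j,j)$ block of $\cB_G/d'$ differs from $v\mapsto-Hv^a$ by $O(\varepsilon+1/k)$ as an operator $\cC^1\to\cC^0$. By Lemma~\ref{lem:node},
\[
\frac{\tr M_1}{d'}=-g(a)+O(\nu_0+\varepsilon+1/k),\qquad\frac{m_j}{d'^2}=g_2(a)+O(\nu_0+\varepsilon+1/k).
\]
Choose $k$, $\nu_0$ and $\varepsilon_1$ so that both remainders are at most $c_3/2$. Since $\kappa_*d'\le1$, the inequalities \eqref{tr1} give
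\[
D_j\ge c_4(\kappa_*d)^2,\qquad c_4=c_3/(4k^2).
\]
We also have $D_j\le C\nu_0$, and we take $\nu_0$ so small that $C\nu_0<c_4r_0^2$. Then $\kappa_*d<r_0$, so $\kappa_*=\kappa$. Finally, \eqref{Dj} gives $D_j\le C\kappa d\varepsilon$, whence $\kappa d\le C\varepsilon/c_4$. Any $R>C/c_4$ proves (II).
\end{proof}

The constants are chosen in the order $r_0$, $k$, $\nu_0$, $r_2$, and none depends on the network.

\subsection{Equal or reciprocal lengths: Theorem~\ref{thm:gap}}

\begin{proof}
In this proof constants may also depend on $n$. In particular $\kappa_*\asymp\kappa$, because $\kappa\le1$. Suppose that the conclusion fails. Proposition~\ref{prop:nec} gives a profile with some error $\epsilon\le\varepsilon_0$. We derive a contradiction when $\varepsilon_0$ is small.

\emph{Step 1: distance from the cycle.} Changing each $\phi_j$ by $O(\nu_0)$, we can arrange that $w_j=X_j-s^{\phi_j}$ satisfies $\langle Z^{\phi_j},w_j\rangle=0$. By \eqref{profile},
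\[
\|w_j'-Df(s^{\phi_j})w_j+(\Omega-1)(s')^{\phi_j}\|\le C\kappa\epsilon+C_f\nu_0\|w_j\|_{\cC^1},
\]
where $C_f$ depends only on $f$. On the subspace $\langle Z^{\phi_j},w_j\rangle=0$, the expression inside the norm on the left is an isomorphism of $(w_j,\Omega-1)$ onto $\cC^0$. For $\nu_0$ small in terms of $f$, we conclude that
\begin{equation}\label{apriori}
\|X_j-s^{\phi_j}\|+|\Omega-1|=O(\kappa\epsilon).
\end{equation}
Since $s$ embeds $\T$, the norm $\|s^a-s^b\|$ is comparable to the distance from $a$ to $b$. We can therefore take the $\phi_j$ real, with $\phi_j-\phi_1=O(\epsilon)$.

\emph{Step 2: the lag is near a zero of $g$.} Choose a link maximizing $|\delta_e|$, and let $G$ consist of all links of the same length. On $G$ the number $-\eta_e$ has a common value $a$. Put $L_G=\sum_{(j,l)\in G}(J_{jj}-J_{jl})$, so that $\tr L_G\ge1$ and $\tr L_G^2\ge1$. Lemma~\ref{lem:node}, with $\varphi=\phi_1$ at every node, gives
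\[
M_1=-g(a)L_G+O(\epsilon),\qquad M_2(-D_j)=g_2(a)L_G^2+O(\epsilon).
\]

By \eqref{Dj}, $t_G=O(\kappa\epsilon)$. The first inequality in \eqref{tr1} yields $g(a)=O(\epsilon)$. By Assumption~\ref{ass2}, $|g'(a)|$ and $|g_2(a)|$ are then bounded below. The second inequality yields $\kappa=O(\epsilon)$, and in particular $\epsilon>0$.

The right side of \eqref{apriori} is thus $O(\epsilon^2)$. Since the network is connected,
\begin{equation}\label{spread}
\max_{e\in G}|\delta_e|=\max_{e\in E}|\delta_e|\ge c\epsilon .
\end{equation}
Also $H_e=H+O(\epsilon^2)$. Lemma~\ref{lem:node}, now with $\varphi=\phi_j$ at node $j$, gives
\begin{equation}\label{ab}
\alpha_e=g(a+\delta_e)+O(\epsilon^2),\qquad\beta_e=-g(a)+O(\epsilon^2)\qquad(e\in G).
\end{equation}

\emph{Step 3: equal lengths.} Here $G=E$, and \eqref{Dj} gives
\[
0\le D_j/\kappa=\sum_lA_{jl}\big(g(a+\delta_{jl})-g(a)\big)+O(\epsilon^2)=-g'(a)(L\phi)_j+O(\epsilon^2).
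\]
The matrix $L$ has a left null vector with positive entries, so these one-sided bounds force $L\phi=O(\epsilon^2)$. The kernel of $L$ consists of the constant vectors. Hence all $\delta_e=O(\epsilon^2)$, contradicting \eqref{spread}.

\emph{Step 4: reciprocal lengths.} Now $\eta_{jl}=\eta_{lj}$. Sum \eqref{Dj} over $j$ and pair opposite links. Since $\|z_j'-z_l'\|=O(\epsilon)$,
\[
\sum_jD_j=-\kappa\sum_{j<l}A_{jl}\big\langle z_j'-z_l',H(X_l-X_j)^{-\eta_{jl}}\big\rangle+O(\kappa\epsilon^3)=O(\kappa\epsilon^2).
\]
All $D_j$ are nonnegative, so each of them, and $t_G$, is $O(\kappa\epsilon^2)$. Since $\tr M_1=\sum_{e\in G}\beta_e$, \eqref{tr1} and \eqref{ab} improve the bound on $g(a)$ to $O(\epsilon^2)$.

Thus the diagonal of $M_1$ is $O(\epsilon^2)$, while $(M_1)_{jl}=g'(a)\delta_{jl}+O(\epsilon^2)$ for $(j,l)\in G$. The set $G$ is symmetric and $\delta_{lj}=-\delta_{jl}$. Therefore
\[
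\tr M_1^2=-g'(a)^2\sum_{e\in G}\delta_e^2+O(\epsilon^3)\le-c\epsilon^2 .
\]
But \eqref{tr2} gives $\tr M_1^2=O(\kappa\epsilon^2+\epsilon^4)=O(\epsilon^3)$, a contradiction.
\end{proof}

\section{Example: Coupled Stuart--Landau systems}\label{sec:SL}

Identify $\mathbb R^2$ with $\mathbb C$, and take $f(x)=(\alpha+i)x-|x|^2x$ with $\alpha>0$, and $h(x)=x$. Up to a rescaling of time and amplitude, this is the periodic example of \cite{MMPY}. The cycle is $s(\theta)=\sqrt\alpha\,e^{i\theta}$.

On functions $v=e^{i\theta}u$ with constant $u$, the operator $v\mapsto\cA^0v+\sigma v^a$ acts as $\operatorname{diag}(-2\alpha,0)$ plus $\sigma$ times the rotation by $a$. Its eigenvalues on this subspace solve
\[
(\lambda+2\alpha-\sigma\cos a)(\lambda-\sigma\cos a)+\sigma^2\sin^2a=0 .
\]
Hence
\[
g(a)=\cos a,\qquad g_2(a)=-\frac{\sin^2a}{2\alpha}.
\]
Both assumptions hold and $g$ has exactly two zeros. All the results of Sec.~\ref{sec:main} therefore apply, including Corollary~\ref{cor:all}.

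For two nodes, $\kappa>0$ and $0<\delta<\pi$, equation \eqref{profile} has the explicit solution
\[
X_{1,2}=\varrho\,e^{i(\theta\mp\delta/2)},\qquad\varrho^2=\alpha+2\kappa\sin\frac\delta2,\qquad\Omega=1,\qquad\eta_{12}=-\eta_{21}=\frac{\pi+\delta}2 .
\]
Indeed, $X_2-X_1=2i\varrho\sin(\delta/2)e^{i\theta}$ carries the mean phase. With these lags, node $j$ receives the input $2\kappa\sin(\delta/2)X_j$, which is in phase with its own motion. One finds $\alpha_e=\beta_e=\sin(\delta/2)$, so Proposition~\ref{prop:suff} gives stability for $\kappa\le c\delta$. For small $\delta$ the two lags differ by about half a period. Independent long delays can supply this difference, and reciprocal delays cannot.

\section{Synchronization window versus network structure}\label{sec:net}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
For an undirected network $d\le\rho_L\le2d$. The lower bound holds because $d$ is a diagonal entry of the symmetric matrix $L$, and the upper bound follows from the row sums. Together with Theorem~\ref{thm:window}, this proves (a).

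A tree has $\chi=2$. For the Barab\'asi--Albert tree, M\'ori \cite{Mori} proved that $d/\sqrt n$ converges almost surely to a positive finite limit. This gives (b).

The Erd\H os--R\'enyi graph in (c) is connected with probability tending to one \cite{Bollobas}. By Chernoff's inequality and a union bound, it also satisfies $c\ln n\le d\le C\ln n$ with probability tending to one. Since $\chi\le d+1$, (c) follows.
\end{proof}

The order of the window is thus determined whenever $\chi$ is bounded. It is $\varepsilon$ for rings, paths and all networks of bounded degree, whatever their size. It is $\varepsilon/\sqrt n$ for Barab\'asi--Albert trees and $\varepsilon/n$ for stars. For rings, paths, stars and these trees, the dependence on $n$ agrees with that found for equilibria in \cite{MMPY}.

When $\chi$ is unbounded, our two bounds differ by the factor $\chi^2$. It enters because the construction separates the phases of every pair of neighbours. We do not know how much of this factor is necessary.

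\end{document}
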